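# Block Sparse Recovery from Every Stationary Point of the $\ell_1-\alpha\ell_q$ Model, with the Exact RIP Threshold for $\alpha>0$ and Large Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block $\ell_1-\alpha\ell_q$-minimization model ($0\le\alpha\le1$, $1<q\le2$) is nonconvex, and its usual solvers are designed to find stationary points. For every order $k\ge2s$ we give an explicit bound on the block restricted isometry constant, below which each block $s$-sparse vector is the only stationary point of the model. Under the same bound, all stationary points of the noisy model are stable estimates. If $\alpha>0$ and $k-s$ is at least an explicit constant depending on $\alpha$ and $q$ (25 for $\ell_1-\ell_2$), the bound is exact: some matrix that meets it with equality has a second stationary point. In the other cases the bound is optimal up to replacing $k$ by $k+1$ in its formula. After rescaling the matrix, our hypothesis is weaker than that of Shi, Xie and Wang, whose theorem concerns global minimizers.

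**Keywords:** $\ell_1-\alpha\ell_q$-minimization, compressed sensing, block sparse vector, RIP condition, stationary point

## 1 Introduction

Compressed sensing seeks a sparse vector $x\in\mathbb R^n$ from measurements $y=Ax$, where $A$ has fewer rows than columns. Finding the sparsest solution is NP-hard [2], and the standard substitute is the $\ell_1$-minimization model
$$\min\ \|z\|_1\qquad\text{s.t.}\qquad Az=y .$$
Cai and Zhang [3] proved that it recovers all $s$-sparse vectors if the restricted isometry constant of an order $k\ge4s/3$ is below $\sqrt{1-s/k}$. They also showed that this bound is sharp for large $s$.

A popular nonconvex alternative minimizes $\|z\|_1-\|z\|_2$. Conditions based on the restricted isometry property (RIP) were obtained for it in [6, 7], and a null space characterization in [11]. The paper [8] replaces $\ell_2$ by a multiple of $\ell_q$.

Many signals are sparse in blocks. Split $x$ into blocks $x[1],\dots,x[l]$ with sizes $I=\{d_1,\dots,d_l\}$, and put $\|x\|_{2,p}=(\sum_i\|x[i]\|_2^p)^{1/p}$. The vector $x$ is block $s$-sparse if at most $s$ blocks are nonzero. For a set $S$ of block indices, $x_S$ agrees with $x$ on $S$ and vanishes on the complement $\overline S$. We write $\sigma_s(x)=\min_{|S|=s}\|x_{\overline S}\|_{2,1}$.

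**Definition 1** ([5]) *The block restricted isometry constant $\delta_{k|I}$ of $A$ is the least $\delta\ge0$ such that*
$$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2$$
*for every block $k$-sparse $u$.*

The bound of Cai and Zhang was extended to the minimization of $\|z\|_{2,1}$ in [4], and the block $\ell_1-\ell_2$ model was studied in [9]. For $0\le\alpha\le1$ and $1<q\le2$, let
$$F(z)=\|z\|_{2,1}-\alpha\|z\|_{2,q}.$$
Shi, Xie and Wang [1] introduced the block $\ell_1-\alpha\ell_q$ model
$$\min\ F(z)\qquad\text{s.t.}\qquad Az=y\tag{1}$$
and its noisy version
$$\min\ F(z)\qquad\text{s.t.}\qquad\|Az-y\|_2\le\epsilon.\tag{2}$$
Their main theorem says that every block $s$-sparse $x$ is the unique global minimizer of (1) with $y=Ax$ if, for some positive integer $r$,
$$a:=\frac{r^{1/2}-\alpha r^{1/q-1/2}}{s^{1/2}+\alpha s^{1/q-1/2}}>1,\qquad\delta_{r|I}+a\,\delta_{r+s|I}<a-1.\tag{3}$$

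For global minimizers, more is known when the blocks have size one. Tran and Webster [10] showed that the null space property of $\ell_1$ suffices for exact recovery with $\ell_1-\ell_2$ and similar concave symmetric penalties. With [3], this gives the bound $\sqrt{1-s/k}$ in the noiseless case.

However, the difference of convex functions algorithm (DCA) is in general only guaranteed to find stationary points [6, 12]. Existing ways around this start from the $\ell_1$ solution [13], or add truncation or continuation steps [14]. Guarantees on stationary points are known for other nonconvex models, such as separable penalties [15] and the factored matrix LASSO [16]. Here we determine how small $\delta_{k|I}$ must be for *every* stationary point of (1) to equal the signal.

**Definition 2** *A feasible point $z$ of (1) or (2) is stationary if $F'(z;u-z)\ge0$ for all feasible $u$, where $F'$ is the one-sided directional derivative.*

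Every local or global minimizer is stationary. Throughout, $s\ge1$ and $k\ge2s$ are integers, $l\ge k$, and $r=k-s$. Define
$$f(m)=m-\alpha m^{1/q},\qquad\varphi(m)=\max\{s,f(m)\},\qquad\Delta(m)=\frac{\varphi(m)^2+rs}{\varphi(m)^2+(2m-r)s},$$
and
$$\underline\delta(s,k)=\min_{m\in\mathbb R,\ m\ge r}\Delta(m),\qquad\overline\delta(s,k)=\min_{m\in\mathbb Z,\ m\ge r}\Delta(m).\tag{4}$$
We have $0<\Delta(m)<1$ for $m>r$, while $\Delta(r)=1=\lim_{m\to\infty}\Delta(m)$. So both minima are attained at some $m>r$ and lie in $(0,1)$. Our bound is exact in the range
$$\frac{5q}{2(q-1)}\le\alpha r^{1/q}\le\frac r4.\tag{5}$$
For fixed $\alpha>0$ and $q$, this range contains all sufficiently large $k$ and all $s\le k/2$. Set
$$\eta=\begin{cases}\overline\delta(s,k)&\text{if (5) holds},\\ \underline\delta(s,k)&\text{otherwise.}\end{cases}$$

The contributions of this paper are as follows.

(i) If $\delta_{k|I}<\eta$, every block $s$-sparse vector is the only stationary point of (1). All stationary points of (2) then obey an explicit error bound, also for signals that are not sparse (Theorems 1 and 2).

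(ii) For any block sizes and sufficiently many blocks, some matrix with $\delta_{k|I}=\overline\delta(s,k)$ has a false stationary point (Theorem 3). Under (5), the exact threshold is therefore $\overline\delta(s,k)$. Without (5), it lies between $\underline\delta(s,k)$ and $\underline\delta(s,k+1)$.

(iii) Condition (3) implies our hypothesis after rescaling $A$. Under (5), our threshold is strictly below $\sqrt{1-s/k}$, so the bound from [3, 10] for global minimizers is false for stationary points (Proposition 1).

The proof uses the idea of [3] of writing a vector as an average of sparse vectors. We take this average over a negatively correlated sample, as in [17, 18], and apply the RIP to its covariance as well. This retains second and third moments of the block norms. The third moment lets us pass from real to integer $m$ in (4). The extremal matrix is a scaled projection, as in [3, 19].

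## 2 Main

On $[1,\infty)$, the function $f$ is nonnegative, strictly increasing and unbounded, and $f(m)/m$ is nondecreasing. Let $\Lambda\ge1$ be the solution of $f(\Lambda s)=s$. Since $\Lambda-\Lambda^{1/q}\le1$, it is bounded in terms of $q$ alone, and $\Lambda<3$ when $q=2$.

For $h\in\mathbb R^n$, let $S$ index $s$ blocks of $h$ of largest norm, and write
$$P=\|h_S\|_2,\qquad Q=\frac{F(h_{\overline S})}{\sqrt s},\qquad Y=\max\{P,Q\}.\tag{6}$$

**Lemma 1** *Let $x,z\in\mathbb R^n$ and $h=z-x$. Then*

(i) $F'(z;x-z)\le\sqrt s\,(P-Q)+2\sigma_s(x)$;

(ii) $\|h\|_2\le\sqrt{1+\Lambda}\,Y$.

**Proof** As a function of the block norms, $F$ is symmetric. At $z\ne0$ its partial derivatives are
$$\omega_i=1-\alpha\big(\|z[i]\|_2/\|z\|_{2,q}\big)^{q-1}\in[0,1].$$
Thus $F$ is nondecreasing and 1-Lipschitz in each block norm.

(i) Use these weights if $z\ne0$, and $\omega_i=1$ if $z=0$. By Hölder's inequality, the convex function $u\mapsto\sum_i\omega_i\|u[i]\|_2$ majorizes $F$, and the two agree at $z$. Hence
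$$F'(z;x-z)\le\sum_i\omega_i\big(\|x[i]\|_2-\|z[i]\|_2\big).$$
Let $S_0$ attain $\sigma_s(x)$. The terms with $i\in S_0$ sum to at most $\|h_{S_0}\|_{2,1}$. Since $\|z\|_{2,q}\ge\|z_{\overline{S_0}}\|_{2,q}$,
$$\sum_{i\notin S_0}\omega_i\|z[i]\|_2\ge F(z_{\overline{S_0}})\ge F(h_{\overline{S_0}})-\sigma_s(x).$$
Therefore $F'(z;x-z)\le\|h_{S_0}\|_{2,1}-F(h_{\overline{S_0}})+2\sigma_s(x)$. Finally, $\|h_{S_0}\|_{2,1}\le\sqrt sP$, and $F(h_{\overline{S_0}})\ge F(h_{\overline S})$ by symmetry and monotonicity.

(ii) Assume $h\ne0$, and put $c=Y/\sqrt s$ and $L=\|h_{\overline S}\|_{2,1}$. Every block outside $S$ has norm at most $c$, so $\|h_{\overline S}\|_{2,q}\le c(L/c)^{1/q}$. If $L/c>\Lambda s$, then $F(h_{\overline S})\ge cf(L/c)>\sqrt sY$, contrary to (6). Hence $\|h_{\overline S}\|_2^2\le cL\le\Lambda Y^2$. □

The next lemma is the pivotal sampling method of [17, 18]. We include the short proof.

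**Lemma 2** *Let finitely many numbers $\pi_i\in[0,1]$ have the integer sum $r$. There are random variables $\xi_i\in\{0,1\}$ with $\sum_i\xi_i=r$ and $\mathbb E\xi_i=\pi_i$ such that*
$$c_{ij}:=-\operatorname{Cov}(\xi_i,\xi_j)\ge0\quad(i\ne j),\qquad\sum_{j\ne i}c_{ij}=\pi_i(1-\pi_i).$$

**Proof** Start from the vector $\pi$. If it has a fractional coordinate, it has at least two. Add a random number $t$ to one of them and subtract $t$ from another. Let $t$ take the two extreme values that keep both coordinates in $[0,1]$, with probabilities chosen so that $\mathbb Et=0$.

This step preserves the sum and the means, and reduces the number of fractional coordinates. The expected product of the two chosen coordinates drops by $\mathbb Et^2$. The expected product of any other pair is unchanged. Repeating the step produces $\xi$. The last identity follows from $\operatorname{Cov}(\xi_i,\sum_j\xi_j)=0$. □

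Let $\chi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part of $t$.

**Lemma 3** *If finitely many numbers $p_i\ge0$ satisfy $\sum_ip_i=\sum_ip_i^2=m$, then*
$$\sum_ip_i(p_i-1)^2\ge\tfrac12\chi(m).$$

**Proof** The function $\chi$ is even and 1-periodic. It is also subadditive. Indeed, for $t,t'\in[0,1)$, the difference $\chi(t)+\chi(t')-\chi(t+t')$ equals $2tt'$ if $t+t'\le1$, and $2(1-t)(1-t')$ otherwise.

Since $m=\sum_i\big(1-(p_i-1)^2\big)$, we get $\chi(m)\le\sum_i\chi\big((p_i-1)^2\big)$. For $0\le p\le2$,
$$\chi\big((p-1)^2\big)=p(2-p)(p-1)^2\le2p(p-1)^2.$$
For $p>2$ the same upper bound holds because $\chi\le1/4$. □

**Lemma 4** *For real $m\ge r$, put $\mu(m)=\max\{0,\,1+\eta-\eta m/r\}$. Then*
$$R(m):=(1-\eta^2)\frac{\varphi(m)^2}s+r\mu(m)^2-\frac{\eta^2m^2}r+(1+\eta)\frac{r\mu(m)}{2m}\chi(m)\ge0.$$

**Proof** Let $c=(1-\eta)/s$, $m_0=(1+\eta)r/\eta$ and
$$\psi(m)=c\,\varphi(m)^2+(1+\eta)r-2\eta m.$$
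The inequality $\psi(m)\ge0$ is equivalent to $\Delta(m)\ge\eta$. Expanding $\mu(m)^2$ gives
$$R(m)=(1+\eta)\Big(\psi(m)+\frac{r\mu(m)}{2m}\chi(m)\Big),\qquad r\le m\le m_0.\tag{7}$$

*The range $r\le m\le m_0$.* By (7), we may assume $\psi(m)<0$. Then (5) holds and $\eta=\overline\delta(s,k)$, so $\psi$ is nonnegative at $j=\lfloor m\rfloor$ and at $j+1$. Let $\zeta$ be the first zero of $\psi$ in $(m,j+1]$.

If $f(\zeta)\le s$, then $\psi$ would decrease on $[m,\zeta]$, which is impossible. So $\varphi=f$ near $\zeta$, and $\psi'(\zeta)=2cf(\zeta)f'(\zeta)-2\eta\ge0$. Consequently
$$cf(\zeta)^2=2\eta\zeta-(1+\eta)r\le2\eta(\zeta-r)\le2cf(\zeta)f'(\zeta)(\zeta-r).$$
Write $w(t)=\alpha t^{1/q-1}$. By (5), $w(t)\le1/4$ for $t\ge r$. Since $q\le2$,
$$2(\zeta-r)\ge\frac{f(\zeta)}{f'(\zeta)}=\zeta\,\frac{1-w(\zeta)}{1-w(\zeta)/q}\ge\frac67\zeta,$$
and so $\zeta\ge7r/4$.

Condition (5) also forces $r\ge20$. Hence $f(j)\ge\frac34(\frac74r-1)\ge r\ge s$, and $\varphi=f$ on $[j,j+1]$. On this interval,
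$$\psi''=c\,(f^2)''=c\Big(2-\frac{2w}q\Big[1+\frac1q-\Big(\frac2q-1\Big)w\Big]\Big)\le2c.$$
Thus $\psi(t)+c(t-j)(j+1-t)$ is concave there and nonnegative at both endpoints. This gives
$$\psi(m)\ge-c\,\chi(m).\tag{8}$$

Taylor's formula gives $0\le\psi(j)\le-\psi'(\zeta)(\zeta-j)+c(\zeta-j)^2$, so $\psi'(\zeta)\le c$. Using $\psi(\zeta)=0$, we obtain
$$\frac{r\mu(m)}m\ge\frac{(1+\eta)r}\zeta-\eta=\eta-\frac{cf(\zeta)^2}\zeta=c\,\Gamma(\zeta)-\frac{\psi'(\zeta)}2\ge c\Big(\Gamma(\zeta)-\frac12\Big),$$
where
$$\Gamma(t)=f(t)\Big(f'(t)-\frac{f(t)}t\Big)=\Big(1-\frac1q\Big)\alpha t^{1/q}\big(1-w(t)\big).$$
The function $\Gamma$ is increasing. With $\beta=(7/4)^{1/q}\in[\sqrt7/2,\,7/4]$, condition (5) yields
$$\Gamma(\zeta)\ge\Gamma(7r/4)\ge\frac52\,\beta\Big(1-\frac\beta7\Big)\ge\frac52.$$
Hence $r\mu(m)/m\ge2c$. Now (7) and (8) give $R(m)\ge0$.

*The range $m>m_0$.* We have $\mu(m_0)=0$ and have just shown $R(m_0)\ge0$. Therefore
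$$\varphi(m_0)^2\ge\frac{1+\eta}{1-\eta}\,rs>s^2,$$
so $\varphi=f$ on $[m_0,\infty)$. On this half-line,
$$\frac{R(m)}{m^2}=\frac{1-\eta^2}s\Big(\frac{f(m)}m\Big)^2-\frac{\eta^2}r$$
is nondecreasing, and hence nonnegative. □

The following estimate is the core of the paper.

**Lemma 5** *Suppose $\delta:=\delta_{k|I}<\eta$, and put $\rho=\sqrt{\delta/\eta}$. Then every $h\in\mathbb R^n$ satisfies*
$$P\le\rho Y+\sqrt{1+\delta}\,\|Ah\|_2.$$

**Proof** Write $D=\sqrt{1+\delta}\,\|Ah\|_2$. If $h$ is block $k$-sparse, then $(1-\delta)\|h\|_2^2\le\|Ah\|_2^2\le D\|h\|_2$. This gives $P\le\delta P+D\le\rho Y+D$. So assume that the set $N$ of nonzero blocks outside $S$ has more than $r$ elements. Write $h_i=h_{\{i\}}$.

*Step 1: moments of the tail.* By continuity, there is $\tau>0$ with $\sum_{i\in N}\min\{1,\|h_i\|_2/\tau\}=r$. With sums over $N$, define
$$v_i=\min\{\|h_i\|_2,\tau\},\qquad\pi_i=\frac{v_i}\tau,\qquad b=\frac{\sum v_i^2}{\sum v_i},\qquad m=\frac{(\sum v_i)^2}{\sum v_i^2}.$$
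Then $mb=r\tau$ and $b\le\tau$, so $m\ge r$. The numbers $p_i=v_i/b$ satisfy $\sum p_i=\sum p_i^2=m$. With $J=\sum p_i(p_i-1)^2$, we have
$$\sum\pi_i=r,\quad\sum\pi_iv_i=rb,\quad\sum\pi_i(v_i-b)^2=rb^2\frac Jm,\quad\sum\pi_iv_i^2=rb^2\Big(1+\frac Jm\Big).\tag{9}$$

Hölder's inequality gives $\sum p_i^q\le(\sum p_i)^{2-q}(\sum p_i^2)^{q-1}=m$. By the monotonicity of $F$, it follows that $F(h_{\overline S})\ge bf(m)$. Also $b\le\max_iv_i\le P/\sqrt s$. Therefore
$$b\,\varphi(m)\le\sqrt s\,Y.\tag{10}$$

*Step 2: two random sparse vectors.* Let $\mu=\mu(m)\in[0,1]$, $N_1=\{i\in N:\pi_i=1\}$ and $N_0=N\setminus N_1$. Take $(\xi_i)_{i\in N}$ from Lemma 2, and set
$$u=h_{S\cup N_1}+\sum_{i\in N_0}\frac{\xi_i}{\pi_i}h_i,\qquad u'=h_{S\cup N_1}+\mu\sum_{i\in N_0}\xi_ih_i.$$
Both vectors are supported on the $k$ blocks $S\cup\{i:\xi_i=1\}$, and $\mathbb Eu=h$. With $H=\|h_{S\cup N_1}\|_2^2$,
$$\begin{aligned}X:=\langle h,\mathbb Eu'\rangle&=H+\mu\sum_{N_0}\pi_iv_i^2\ \ge P^2,\\ \mathbb E\|u'\|_2^2&=H+\mu^2\sum_{N_0}\pi_iv_i^2\ \le X,\\ \mathbb E\|u\|_2^2&=H+\tau^2\sum_{N_0}\pi_i.\end{aligned}\tag{11}$$

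Let $B(g,g')=\langle Ag,Ag'\rangle-\langle g,g'\rangle$. If $g$ and $g'$ are supported on a common set of at most $k$ blocks, then $|B(g,g')|\le\delta\|g\|_2\|g'\|_2$. Bilinearity and Lemma 2 give
$$\mathbb EB(u,u')=B(h,\mathbb Eu')+\mu\sum_{\substack{i<j\\ i,j\in N_0}}c_{ij}\,B\Big(\frac{h_i}{\pi_i}-\frac{h_j}{\pi_j},\ h_i-h_j\Big).\tag{12}$$
The two arguments of $B$ in the last sum are supported on two blocks. The product of their norms is
$$\tau\sqrt{2(v_i^2+v_j^2)}\le\frac\tau{2b}\big[(b^2+v_i^2)+(b^2+v_j^2)\big].$$
Moreover, $\tau\sum_{j\ne i}c_{ij}=\pi_i(\tau-v_i)$ and $2\eta\|u\|_2\|u'\|_2\le\eta^2\|u\|_2^2+\|u'\|_2^2$. Thus (12) implies $-B(h,\mathbb Eu')\le\rho^2W$, where
$$2W=\eta^2\,\mathbb E\|u\|_2^2+\mathbb E\|u'\|_2^2+\frac{\eta\mu}b\sum_{N_0}\pi_i(\tau-v_i)(b^2+v_i^2).$$
By (11), we also have $\langle Ah,A\mathbb Eu'\rangle\le D\,\mathbb E\|u'\|_2\le D\sqrt X$. Hence
$$X-D\sqrt X\le\rho^2W.\tag{13}$$

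*Step 3: comparison of $W$ with $X$.* For $i\in N$, put
$$t_i=(2\mu-\mu^2)v_i^2-\eta^2\tau^2-\frac{\eta\mu}b(\tau-v_i)(b^2+v_i^2).$$
By (11), $2(X-W)=(1-\eta^2)H+\sum_{N_0}\pi_it_i$. For $i\in N_1$ we have $v_i=\tau\le\|h_i\|_2$, so $t_i\le(1-\eta^2)\|h_i\|_2^2$. Therefore
$$2(X-W)\ge(1-\eta^2)P^2+\sum_N\pi_it_i.\tag{14}$$

Let $\nu=\eta\tau/b=\eta m/r$. From $(\tau-v_i)(b^2+v_i^2)\le2bv_i(\tau-v_i)+\tau(v_i-b)^2$ we get
$$t_i\ge\mu(2+2\eta-\mu)v_i^2-2\mu\nu bv_i-\nu^2b^2-\mu\nu(v_i-b)^2.$$
Summing with the help of (9),
$$\begin{aligned}\sum_N\pi_it_i&\ge rb^2\Big[\mu(2+2\eta-\mu-2\nu)-\nu^2+\mu(2+2\eta-\mu-\nu)\frac Jm\Big]\\&=rb^2\Big[\mu^2-\nu^2+(1+\eta)\mu\frac Jm\Big].\end{aligned}$$
The equality holds because either $\mu=0$ or $\mu=1+\eta-\nu$. Lemma 3 gives $J\ge\chi(m)/2$. By Lemma 4 and (10),
$$\sum_N\pi_it_i\ge-(1-\eta^2)\frac{b^2\varphi(m)^2}s\ge-(1-\eta^2)Y^2.$$
Since $Y\ge P$, inequality (14) now yields $W\le X+Y^2-P^2$.

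*Step 4: conclusion.* Substituting this into (13) gives
$$\sqrt X\big((1-\rho^2)\sqrt X-D\big)\le\rho^2(Y^2-P^2).$$
If $(1-\rho^2)P\le D$, then $P\le\rho^2P+D\le\rho Y+D$. Otherwise $P>D$, and since $\sqrt X\ge P$ the left side is at least $P\big((1-\rho^2)P-D\big)$. Then
$$(P-D)^2\le P(P-D)\le\rho^2Y^2,$$
which proves the lemma. □

**Theorem 1** *Let $0\le\alpha\le1$, $1<q\le2$ and $k\ge2s$. Suppose that*
$$\delta_{k|I}<\eta,\tag{15}$$
*and put $\rho=\sqrt{\delta_{k|I}/\eta}$ and $\gamma=(1-\rho)\sqrt{s/(1+\Lambda)}$. Let $x$ be block $s$-sparse and $y=Ax$. Then $x$ is the only stationary point of (1). It is also the unique global minimizer, and*
$$F(z)\ge F(x)+\gamma\|z-x\|_2\qquad\text{whenever }Az=y.\tag{16}$$

**Proof** Let $0\ne h\in\ker A$. Lemma 5 gives $0<P\le\rho Y$, so $Y=Q$. By Lemma 1,
$$F'(x+h;-h)\le-\sqrt s\,(1-\rho)Y\le-\gamma\|h\|_2<0.$$
Thus $x+h$ is not stationary.

Apply the same inequality to $th$ for $t>0$. It shows that the Lipschitz function $t\mapsto F(x+th)$ has derivative at least $\gamma\|h\|_2$ almost everywhere on $(0,1)$. Integration gives (16). In particular, $x$ is stationary. □

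**Theorem 2** *Assume (15). Let $x\in\mathbb R^n$ be arbitrary, and let $y=Ax+e$ with $\|e\|_2\le\epsilon$. Then every stationary point $z$ of (2) satisfies*
$$\|z-x\|_2\le\frac{2\sqrt{1+\Lambda}}{1-\rho}\Big(\sqrt{1+\delta_{k|I}}\;\epsilon+\frac{\sigma_s(x)}{\sqrt s}\Big).$$

**Proof** Put $h=z-x$. Since $x$ is feasible, $\|Ah\|_2\le2\epsilon$ and $F'(z;x-z)\ge0$. Lemma 1(i) and Lemma 5 give
$$Y\le P+\frac{2\sigma_s(x)}{\sqrt s}\le\rho Y+2\sqrt{1+\delta_{k|I}}\;\epsilon+\frac{2\sigma_s(x)}{\sqrt s}.$$
Solve for $Y$ and apply Lemma 1(ii). □

**Theorem 3** *Let $m$ be an integer attaining $\overline\delta(s,k)$, and let $I$ be any partition with $l\ge s+m$ blocks.*

(i) *There are a matrix $A$ with $\delta_{k|I}=\overline\delta(s,k)$ and a block $s$-sparse $x$ such that (1), with $y=Ax$, has a stationary point $z\ne x$.*

(ii) *If $\alpha>0$ and $\delta'>\overline\delta(s,k)$, there are $A$ with $\delta_{k|I}<\delta'$ and a block $s$-sparse $x$ such that (1), with $y=Ax$, has a strict local minimizer $z$ with $F(z)>F(x)$.*

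*In particular, under (5) the constant in (15) cannot be increased, and the inequality must be strict.*

**Proof** Choose a unit vector $e_i$ supported on block $i$. For $0<\beta\le s/\varphi(m)\le1$, put
$$x=-\sum_{i=1}^se_i,\qquad z=\beta\sum_{i=s+1}^{s+m}e_i,\qquad h=z-x,\qquad d=\frac{s+r\beta^2}{s+(2m-r)\beta^2}.$$
Let $A$ be $\sqrt{1+d}$ times a matrix whose rows form an orthonormal basis of $h^\perp$. Then
$$\|Au\|_2^2=(1+d)\Big(\|u\|_2^2-\frac{\langle u,h\rangle^2}{s+m\beta^2}\Big).$$
The maximum of $\langle u,h\rangle^2$ over block $k$-sparse unit vectors is $s+r\beta^2$. Since
$$(1+d)\frac{(m-r)\beta^2}{s+m\beta^2}=1-d,$$
we have $\delta_{k|I}=d$.

The feasible set of (1) is the line $z+\mathbb Rh$. As $t\to0$,
$$F(z+th)=F(z)+s|t|+\beta f(m)\,t+O(|t|^q).\tag{17}$$
For $\beta=s/\varphi(m)$ we have $d=\Delta(m)$ and $0\le\beta f(m)\le s$. So $z$ is stationary, which proves (i).

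For this value of $\beta$ and $\alpha>0$, the inequality $m>s$ gives
$$F(z)=\min\{s,f(m)\}>f(s)=F(x).$$
Decrease $\beta$ slightly, so that $F(z)>F(x)$ and $d<\delta'$ still hold. Now $\beta f(m)<s$, and (17) shows that $z$ is a strict local minimizer. □

We next compare the two constants in (4) with each other and with earlier bounds.

**Proposition 1**

(i) $\underline\delta(s,k)\le\overline\delta(s,k)<\underline\delta(s,k+1)$.

(ii) *We have*
$$\frac{f(r)}{\sqrt{f(r)^2+rs}}\le\underline\delta(s,k)\le\sqrt{1-\frac sk}.$$
*Under (5), also $\overline\delta(s,k)<\sqrt{1-s/k}$. For fixed $\alpha$ and $q$, both constants tend to $\sqrt{1-1/t}$ as $s\to\infty$ with $k/s\to t$.*

(iii) *Suppose $A$ satisfies (3), or the weaker condition with $a^2$ in place of $a$. Then $r>s$, and a positive multiple of $A$ satisfies (15) with $k=r+s$.*

**Proof** (i) For $m>r$,
$$\frac{1+\Delta(m)}{1-\Delta(m)}=\frac{m+\varphi(m)^2/s}{m-r}.\tag{18}$$
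Let $m>r+1$ attain $\underline\delta(s,k+1)$. The numerator in (18) is increasing in $m$, and $\lfloor m\rfloor-r>m-(r+1)$. So the value of (18) at $\lfloor m\rfloor$ for order $k$ is smaller than its value at $m$ for order $k+1$.

(ii) For $c>0$, replace $\varphi(m)$ by $cm$ in $\Delta$. The resulting quotient is at least $d\in(0,1)$ exactly when
$$(1-d)c^2m^2/s-2dm+(1+d)r\ge0.$$
The discriminant shows that the minimum of the quotient is $d=c\sqrt r/\sqrt{c^2r+s}$, attained at $m=(1+d)r/d$. For $m\ge r$, the quotient $\Delta$ is nondecreasing in the value of $\varphi$, and $mf(r)/r\le\varphi(m)\le m$. This proves the two bounds; the lower one is trivial if $f(r)=0$. With (i), they give the limit.

For $c=1$ the minimum is attained at $m_1=r+\sqrt{rk}$. Under (5), the integer $j=\lceil m_1\rceil$ satisfies $\varphi(j)<m_1\le j$. Hence $\Delta(j)<\sqrt{r/k}$.

(iii) We have $1<a\le f(r)/\sqrt{rs}\le\sqrt{r/s}$. So $r>s$ and $k<2r$. Splitting a block $k$-sparse $u$ into two disjointly supported block $r$-sparse vectors gives
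$$(1-\delta_{k|I})\|u\|_2^2\le\|Au\|_2^2\le2(1+\delta_{r|I})\|u\|_2^2.$$
The hypothesis implies $1+\delta_{r|I}<a^2(1-\delta_{k|I})$. Hence some multiple of $A$ has a constant $\tilde\delta$ of order $k$ with $\tilde\delta<1$ and $(1+\tilde\delta)/(1-\tilde\delta)<2a^2$. On the other hand, (18) is at least
$$\frac{f(r)^2}{r^2s}\cdot\frac{m^2}{m-r}\ge\frac{4f(r)^2}{rs}\ge4a^2.$$
Thus $\tilde\delta<\underline\delta(s,k)\le\eta$. □

**Remark 1** Multiplying $A$, $y$ and $\epsilon$ by one positive constant changes neither model. By Proposition 1(iii), Theorems 1 and 2 therefore imply the exact and stable recovery statements of [1].

There is also a general comparison. Proofs such as those in [1, 6] show that no nonzero $h\in\ker A$ satisfies
$$\|h_{\overline S}\|_{2,1}\le\|h_S\|_{2,1}+\alpha\|h_S\|_{2,q}+\alpha\|h_{\overline S}\|_{2,q}.$$
A finer variant has $\alpha\|h\|_{2,q}$ in place of the last two terms. The kernel vector in Theorem 3 satisfies both inequalities. So no dimension-free bound on $\delta_{k|I}$ proved by excluding such vectors can exceed $\overline\delta(s,k)$. Under (5), Theorem 1 attains this value.

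**Corollary 1** *Let $\alpha=1$, $q=2$ and $k-s\ge\max\{s,25\}$. Then $\overline\delta(s,k)$ is the largest number $d$ such that $\delta_{k|I}<d$ guarantees, for all matrices and partitions, that every block $s$-sparse $x$ is the only stationary point of (1) with $y=Ax$.*

**Proof** Condition (5) reads $5\le\sqrt r\le r/4$. Apply Theorems 1 and 3. □

For example, take $s=25$ in this corollary. The exact threshold is $0.6571\ldots$ for $k=50$, attained at $m=59$. It is $0.8472\ldots$ for $k=100$, attained at $m=157$. Expressed through $\delta_{100|I}$ alone, condition (3) requires $\delta_{100|I}<0.2395\ldots$, even with $a^2$ in place of $a$.

The DCA for (1) chooses a subgradient $w^j$ of $\|\cdot\|_{2,q}$ at $z^j$, and then
$$z^{j+1}\in\operatorname*{argmin}_{Au=y}G_{w^j}(u),\qquad G_w(u)=\|u\|_{2,1}-\alpha\langle w,u\rangle.$$

**Corollary 2** *Under the assumptions of Theorem 1, the DCA is well defined for every $z^0\in\mathbb R^n$, and $z^j=x$ for all sufficiently large $j$.*

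**Proof** We have $G_{w^j}\ge F$, with equality at $z^j$. By (16), every subproblem has a minimizer. If $x=0$, then (16) shows that this minimizer is $0$.

Let $x\ne0$. By (16), the origin is not feasible. So the gradient $w(z)$ of $\|\cdot\|_{2,q}$ exists and is continuous on the feasible set. For $j\ge1$ and feasible $u$,
$$F(z^{j+1})\le G_{w^j}(z^{j+1})\le G_{w^j}(u).$$
Taking $u=z^j$ shows that $F(z^j)$ is nonincreasing, and (16) shows that $(z^j)$ is bounded. At a cluster point $z$, passing to the limit gives $G_{w(z)}(z)=F(z)\le G_{w(z)}(u)$ for all feasible $u$. The functions $F$ and $G_{w(z)}$ have the same directional derivatives at $z$, so $z$ is stationary. By Theorem 1, $z^j\to x$.

Finally, $G_{w(x)}\ge F$ with equality at $x$. For feasible $u$, (16) therefore gives
$$G_{w^j}(u)-G_{w^j}(x)\ge\big(\gamma-\|w^j-w(x)\|_2\big)\|u-x\|_2.$$
For large $j$ the bracket is positive, so $z^{j+1}=x$. □

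The same condition controls all stationary points of the penalized model. In the scalar $\ell_1-\ell_2$ case, the lack of such a guarantee is pointed out in [14].

**Corollary 3** *Assume (15). Let $x\in\mathbb R^n$, $y=Ax+e$ with $\|e\|_2\le\epsilon$, and $\lambda>0$. If all directional derivatives of $u\mapsto\frac12\|Au-y\|_2^2+\lambda F(u)$ at $z$ are nonnegative, then*
$$\|z-x\|_2\le\frac{\sqrt{1+\Lambda}}{1-\rho}\left(\frac{2\sigma_s(x)}{\sqrt s}+\frac1{4\lambda\sqrt s}\Big(\epsilon+\frac{3\lambda\sqrt s}{1-\rho}\Big)^2\right).$$

**Proof** Let $h=z-x$. The derivative in the direction $-h$ and Lemma 1(i) give
$$\|Ah\|_2^2-\epsilon\|Ah\|_2\le\lambda\sqrt s\,(P-Q)+2\lambda\sigma_s(x).$$
If $Y=Q$, Lemma 5 gives $P-Q+(1-\rho)Y\le\sqrt2\|Ah\|_2$. If $Y=P$, it gives $P-Q+(1-\rho)Y\le2P\le2\sqrt2\|Ah\|_2/(1-\rho)$. In both cases,
$$\lambda\sqrt s\,(1-\rho)Y\le2\lambda\sigma_s(x)+\Big(\epsilon+\frac{3\lambda\sqrt s}{1-\rho}\Big)\|Ah\|_2-\|Ah\|_2^2.$$
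Maximize the right side over $\|Ah\|_2$ and apply Lemma 1(ii). □

## 3 Conclusion

For every order $k\ge2s$, the condition $\delta_{k|I}<\eta$ makes each block $s$-sparse signal the only stationary point of the block $\ell_1-\alpha\ell_q$ model. It also gives stable recovery from every stationary point under noise, and finite termination of the noiseless DCA from any starting point. In the range (5), the constant $\eta=\overline\delta(s,k)$ is the exact threshold for uniqueness of the stationary point. Outside this range we have only located the threshold between $\underline\delta(s,k)$ and $\overline\delta(s,k)<\underline\delta(s,k+1)$. Orders below $2s$ are not treated.

## References

[1] H. Shi, S. Xie, J. Wang. Block sparse vector recovery for compressive sensing via $\ell_1-\alpha\ell_q$-minimization model.

[2] S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.

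[3] T. T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Transactions on Information Theory, 2014, 60(1):122–132.

[4] W. Chen, Y. Li. The high order block RIP condition for signal recovery. arXiv:1610.06294.

[5] Y. C. Eldar, M. Mishali. Robust recovery of signals from a structured union of subspaces. IEEE Transactions on Information Theory, 2009, 55(11):5302–5316.

[6] P. Yin, Y. Lou, Q. He, J. Xin. Minimization of $\ell_{1-2}$ for compressed sensing. SIAM Journal on Scientific Computing, 2015, 37(1):A536–A563.

[7] H. Ge, W. Chen, M. K. Ng. New restricted isometry property analysis for $\ell_1-\ell_2$ minimization methods. SIAM Journal on Imaging Sciences, 2021, 14(2).

[8] L. Huo, W. Chen, H. Ge, M. K. Ng. $L_1-\beta L_q$ minimization for signal and image recovery. SIAM Journal on Imaging Sciences, 2023, 16(4).

[9] S. Xie, K. Liang. $k$ block sparse vector recovery via block $\ell_1-\ell_2$ minimization. Circuits, Systems, and Signal Processing, 2023.

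[10] H. Tran, C. Webster. A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348.

[11] N. Bi, W. Tang. A necessary and sufficient condition for sparse vector recovery via $\ell_1-\ell_2$ minimization. Applied and Computational Harmonic Analysis, 2022, 56:337–350.

[12] Y. Lou, S. Osher, J. Xin. Computational aspects of constrained $L_1$-$L_2$ minimization for compressive sensing. UCLA CAM Report 15-08, 2015.

[13] P. Yin, J. Xin. Iterative $\ell_1$ minimization for non-convex compressed sensing. arXiv:1604.07924.

[14] Y. Hu, H. Wang, X. Yang. $\ell_{1\text{-}2}$ regularization for sparse optimization: consistency and global convergence. arXiv:2603.02682.

[15] P.-L. Loh, M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. Journal of Machine Learning Research, 2015, 16:559–616.

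[16] A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381.

[17] J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. Biometrika, 1998, 85(1):89–101.

[18] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science, 2001, 588–597.

[19] M. E. Davies, R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Transactions on Information Theory, 2009, 55(5):2203–2214.
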